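\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Exact convergence rate and iteration complexity of a semi-smooth Newton method for simplicial cone constrained quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the semi-smooth Newton method for minimizing a convex quadratic function with Hessian $Q$ over a simplicial cone $A\R^n_+$. Barrios, Ferreira and N\'emeth proved that it converges with rate $\delta/(1-\delta)$ if $\|A^\top QA-I\|\le\delta<1/2$. It is shown that the exact worst-case rate, over all dimensions, is the root $\rho$ of
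\[
\rho=\frac{\delta}{2\pi}\int_0^{2\pi}|1-\rho e^{\ii\theta}|\,d\theta .
\]
The number of iterations needed to reach the solution exactly is also bounded, independently of the linear term and of the starting point. In the worst case it equals $n+1$ for $\delta\le(\sqrt5-1)/2$, and it has order $n$ for each $\delta<\pi/4$. At $\delta=\pi/4$ its order lies between $n^{4/3}$ and $n^2$. The quadratic bound persists up to $\delta=\pi/4+c/n^2$, and this margin is optimal up to the constant $c$.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine how fast the semi-smooth Newton method solves a strictly convex quadratic program over a simplicial cone. Such programs include nonnegative least squares with a matrix of full column rank and the projection onto a simplicial cone. Their optimality conditions can be written as a piecewise linear equation, and each Newton iteration solves one linear system.

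Let $Q$ be the Hessian and $A\R^n_+$ the cone, and suppose that $\|A^\top QA-I\|\le\delta$ in the spectral norm. Building on \cite{Mangasarian,FN}, Barrios, Ferreira and N\'emeth \cite[Theorem~3]{BFN} proved that, for $\delta<1/2$, the iterates $x_k$ converge from every starting point to the solution $u$ of the equation, with
\begin{equation}\label{eq:old}
\|x_{k+1}-u\|\le\frac{\delta}{1-\delta}\,\|x_k-u\|.
\end{equation}
Related contraction results for other piecewise linear systems and other cones are in \cite{BBFN,ABH2}. For the absolute value equation $x+B|x|=d$, Bello Cruz, Ferreira and Prudente \cite{BFP} relaxed Mangasarian's condition $\|B\|<1/4$ to $\|B\|<1/3$. Under the Cayley transform used in Lemma~\ref{lem:sym} below, the latter condition corresponds to $\delta<3/5$. The iteration is a form of the primal-dual active set method \cite{HIK}, for which Kunisch and Rendl \cite{KR} gave other sufficient conditions for termination. Some hypothesis is needed, because the method can cycle \cite{BG,GBRS}, even for symmetric positive definite data \cite{ABH1}.

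Since there are only $2^n$ Newton systems, a convergent sequence reaches $u$ after finitely many steps. Bounds linear in $n$ are known under entrywise hypotheses. For absolute value equations, Radons and Rump \cite{RR} obtain $n+1$ iterations if $\|B\|_\infty<1/2$, and Guo \cite{Guo} obtains $n+2$ iterations under an M-matrix condition. Chen and Xia \cite{CX} recently proved a linear bound, for $\|B\|_\infty\le r<1$, for a different method which changes one sign at a time. None of these hypotheses follows from a dimension-free bound on the spectral norm, and we have not found a comparable iteration bound for that norm in the literature.

We improve the theorem of \cite{BFN} in two ways, without modifying the method. First, we replace the rate $\delta/(1-\delta)$ by the best possible R-linear rate $\rho(\delta)$. For instance, $\rho(1/2)\approx0.537$, where the factor in \eqref{eq:old} equals $1$, and $\rho(\delta)<1$ for all $\delta<\pi/4$. Second, we estimate the worst-case number $N(n,\delta)$ of iterations needed to reach $u$. With an absolute constant $c>0$, the results are as follows.
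\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Range of $\delta$ & $N(n,\delta)$\\
\hline
$0<\delta\le(\sqrt5-1)/2$ & exactly $n+1$\\
$0<\delta<\pi/4$ & at least $n+1$, and $O\big(n/\sqrt{\pi/4-\delta}\big)$\\
$\pi/4\le\delta\le\pi/4+c/n^2$ & $\Omega(n^{4/3})$ and $O(n^2)$\\
$\pi/4+160/n^2\le\delta<1$ & infinite\\
\hline
\end{tabular}
\end{center}

The main estimate treats all the iterates together, by means of a quadratic form in the time variable whose off-diagonal coefficients are nonpositive. This idea is borrowed from the multipliers of Zames and Falb \cite{ZF}, and the use of exponential weights to obtain rates from Lessard, Recht and Packard \cite{LRP}. Counting Newton steps through geometrically decreasing subset sums is familiar from the discrete Newton method, see \cite{GGJ}. Our examples develop the idea of a sign travelling along a cyclic Toeplitz matrix, which appears in \cite{GBRS}.

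Section~\ref{sec:not} fixes the notation and defines $\rho(\delta)$. Section~\ref{sec:qp} states the quadratic program, Section~\ref{sec:eq} recalls the associated equation, and Section~\ref{sec:newton} contains the main theorem and its proof. The lower bounds are proved in Section~\ref{sec:worst}.

\subsection{Notation and auxiliary results}\label{sec:not}

We write $\lng\cdot,\cdot\rng$ for the Euclidean scalar product and $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\|\cdot\|_\infty$ stands for the maximum norm and the matrix norm it induces. Inequalities between vectors, as well as $|x|$, $\sgn(x)$ and $x^\pm=\max\{\pm x,0\}$, are understood componentwise. The coordinate vectors are denoted by $e_i$. For an index set $X$, the vector $P_Xx$ agrees with $x$ on $X$ and vanishes elsewhere.

For $r>0$ and $m\in\Z$ let
\[
h_m(r):=\frac1{2\pi}\int_0^{2\pi}|1-re^{\ii\theta}|\,e^{-\ii m\theta}\,d\theta .
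\]
These numbers are real, and $h_m(r)=h_{-m}(r)=r\,h_m(1/r)$.

\begin{lemma}\label{lem:h}
The following statements hold.
\begin{enumerate}[(a)]
\item $h_m(r)\le-e^{-|m\log r|}/(\pi m^2)$ for $m\ne0$.
\item $\sum_{m\in\Z}h_m(r)r^m=0$, and the series converges absolutely.
\item The function $h_0$ is a strictly increasing $1$-Lipschitz map of $(0,\infty)$ onto $(1,\infty)$. Moreover, $h_0(1)=4/\pi$ and $h_0(1)-h_0(r)\ge(1-r^2)/4$ for $r\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $|1-e^{\ii\theta}|=2\sin(\theta/2)$ we get $h_m(1)=4/(\pi(1-4m^2))$. Write $\sqrt{1-\zeta}=\sum_{j\ge0}a_j\zeta^j$ for $|\zeta|\le1$. Then $a_0=1$, $a_1=-1/2$, $a_j<0$ for $j\ge1$, and $\sum_ja_j=0$. For $r\le1$, expanding $|\sqrt{1-re^{\ii\theta}}|^2$ gives
\begin{equation}\label{eq:series}
h_m(r)=r^m\sum_{j\ge0}a_ja_{j+m}r^{2j},\qquad m\ge0 .
\end{equation}
The terms with $j\ge1$ are positive, so $h_m(r)\le r^mh_m(1)$, which gives (a). The same expansion gives $\sum_mh_m(r)r^m=(\sum_ja_j)(\sum_la_lr^{2l})=0$, which is (b). For $r>1$ both statements follow from $h_m(r)=r\,h_{-m}(1/r)$.

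The function $h_0$ is strictly increasing on $(0,1]$ by \eqref{eq:series}, and on $[1,\infty)$ because its integrand is. The Lipschitz property and the limits at $0$ and $\infty$ are clear from the definition. The last inequality follows from \eqref{eq:series} and $a_1^2=1/4$.
\end{proof}

By part (c), for each $\delta\in(0,1)$ there is exactly one $\rho=\rho(\delta)>0$ with $\delta h_0(1/\rho)=1$, that is, with
\begin{equation}\label{eq:rho}
\rho=\delta\,h_0(\rho).
\end{equation}
We have $\rho>\delta$, and $\rho<1$ if and only if $\delta<\pi/4$. In that range \eqref{eq:rho} reads $\rho=\delta(1+\rho^2/4+\rho^4/64+\cdots)$. We will also use the estimates
\begin{equation}\label{eq:logrho}
\log\frac1\rho\ge\frac12\Big(\frac\pi4-\delta\Big)\quad\text{if }\delta<\frac\pi4,
\qquad
\log\rho\le7\Big(\delta-\frac\pi4\Big)\quad\text{if }\frac\pi4\le\delta\le\frac45 .
\end{equation}
Indeed, part (c) gives $1/\rho-1\ge1/\delta-4/\pi\ge\pi/4-\delta$ in the first case, and $1-\rho^{-2}\le4(4/\pi-1/\delta)\le7(\delta-\pi/4)<1/2$ in the second.

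\section{Quadratic programming over a simplicial cone}\label{sec:qp}

We consider the following program.

\begin{problem}[quadratic program over a simplicial cone]\label{pb:qp}
Given a symmetric positive definite $Q\in\R^{n\times n}$, a nonsingular $A\in\R^{n\times n}$ and $b\in\R^n$, minimize $\frac12x^\top Qx+x^\top b$ subject to $x\in A\R^n_+$.
\end{problem}

\subsection{The associated semi-smooth equation}\label{sec:eq}

In \cite{BFN}, Problem~\ref{pb:qp} is reduced to the following one.

\begin{problem}[semi-smooth equation]\label{pb:eq}
With $E:=A^\top QA-I$ and $q:=A^\top b$, find $u\in\R^n$ such that
\begin{equation}\label{eq:main}
u+Eu^++q=0 .
\end{equation}
\end{problem}

Every symmetric $E$ with $\|E\|<1$ and every $q$ arise in this way, as one sees by taking $A=I$. The semi-smooth Newton sequence with starting point $x_0$ is defined by
\begin{equation}\label{eq:newton}
(I+ED_k)x_{k+1}=-q,\qquad D_k:=\diag(\sgn(x_k^+)),\qquad k=0,1,\ldots .
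\end{equation}
The next facts are from \cite{BFN}. We recall the short argument, which does not use the symmetry of $E$.

\begin{proposition}\label{pr:basic}
If $E$ is any matrix with $\|E\|<1$, then \eqref{eq:main} has a unique solution and the sequence \eqref{eq:newton} is well defined. If $u$ solves Problem~\ref{pb:eq}, then $Au^+$ solves Problem~\ref{pb:qp}.
\end{proposition}
\begin{proof}
The map $x\mapsto-Ex^+-q$ is a contraction and $\|ED_k\|<1$, which gives the first statement. In Problem~\ref{pb:eq}, equation \eqref{eq:main} says that $A^\top(QAu^++b)=u^-$. Hence $\lng QAu^++b,Aw-Au^+\rng=\lng u^-,w\rng\ge0$ for all $w\ge0$, and $Au^+$ is optimal by convexity.
\end{proof}

\subsection{Rate and complexity of the semi-smooth Newton method}\label{sec:newton}

In this section we state the main theorem, establish five lemmas and then prove the theorem. For $\delta\in(0,1)$, let $N(n,\delta)$ be the supremum of $\inf\{k:x_k=u\}$ over all instances of Problem~\ref{pb:eq} in $\R^n$ with $\|E\|\le\delta$ and all starting points. The value $\infty$ is allowed.

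\begin{theorem}\label{th:main}
Let $0<\delta<1$ and $\|A^\top QA-I\|\le\delta$. Let $u$ be the solution of Problem~\ref{pb:eq}, and let $\rho$ be given by \eqref{eq:rho}. Then, for every $x_0\in\R^n$, the sequence \eqref{eq:newton} satisfies
\begin{equation}\label{eq:rate}
\|x_k-u\|\le\frac{\sqrt2}{(1-\delta)^2}\,\rho^k\,\|x_0-u\|,\qquad k=0,1,\ldots .
\end{equation}
Moreover, there are absolute constants $c,C>0$ such that
\begin{enumerate}[(i)]
\item $N(n,\delta)\le n+1$ if $\delta\le(\sqrt5-1)/2$;
\item $N(n,\delta)\le Cn/\sqrt{\pi/4-\delta}$ if $\delta<\pi/4$;
\item $N(n,\delta)\le Cn^2$ if $\delta\le\pi/4+c/n^2$.
\end{enumerate}
In each case $Ax_k^+$ is the exact solution of Problem~\ref{pb:qp} for all $k\ge N(n,\delta)$.
\end{theorem}

Until the end of the proof we fix an instance with $\|E\|\le\delta$ and a starting point. Progress will be measured by the total weight of the wrong signs. Put
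\[
\sigma:=\sqrt{1-\delta^2},\qquad t:=\sigma u^++u^-,
\]
\[
W_k:=\{i:\ \sgn(x_k^+)_i\ne\sgn(u^+)_i\},\qquad \omega_k:=\|P_{W_k}t\|^2 .
\]

\begin{lemma}\label{lem:err}
For every $k\ge0$,
\[
\omega_k\le\|x_k-u\|^2,\qquad \|x_{k+1}-u\|\le\frac{\delta}{(1-\delta)\sigma}\sqrt{\omega_k}.
\]
In particular, if $\omega_k=0$, then $x_l=u$ and $\omega_l=0$ for all $l>k$.
\end{lemma}
\begin{proof}
We have $\sigma|u|\le t\le|u|$, and $|u|\le|x_k-u|$ on $W_k$. This gives the first inequality. Equations \eqref{eq:main} and \eqref{eq:newton} give
\[
(I+ED_k)(x_{k+1}-u)=E(u^+-D_ku)=EP_{W_k}|u|.
\]
Since $\|(I+ED_k)^{-1}\|\le1/(1-\delta)$, the second inequality follows.
\end{proof}

For $k\ge1$ we introduce scaled primal and dual variables
\begin{equation}\label{eq:py}
p_k:=\sigma D_{k-1}x_k,\quad y_k:=-(I-D_{k-1})x_k,\qquad p_*:=\sigma u^+,\quad y_*:=u^- .
\end{equation}
In view of \eqref{eq:main}, the Newton equation for $x_k$ is equivalent to
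\begin{equation}\label{eq:lin}
\sigma(y_k-y_*)=(I+E)(p_k-p_*).
\end{equation}
Define $(\xi_k,\eta_k)$ to be $(p_k,y_k)$ in the coordinates with $u_i\le0$, and $(y_k,p_k)$ in the coordinates with $u_i>0$. The same exchange turns $(p_*,y_*)$ into $(0,t)$.

Checking the cases $u_i\le0$ and $u_i>0$, one sees that $\xi_k$ vanishes outside $W_{k-1}$ and that $\eta_k$ vanishes on $W_{k-1}$. Likewise, $\xi_k\ge0\ge\eta_k$ on $W_k$, and $\xi_k\le0\le\eta_k$ outside $W_k$. Hence
\begin{equation}\label{eq:supp}
\begin{aligned}
\supp\xi_k^+&\subseteq W_{k-1}\cap W_k,&\qquad \supp\xi_k^-&\subseteq W_{k-1}\setminus W_k,\\
\supp\eta_k^-&\subseteq W_k\setminus W_{k-1},&\qquad \supp\eta_k^+&\subseteq (W_{k-1}\cup W_k)^c .
\end{aligned}
\end{equation}
Set
\[
v_k:=\xi_k^-/\sigma,\qquad z_k:=\eta_k^+-t+v_k,\qquad v_k':=\eta_k^-/\sigma,\qquad z_k':=\xi_k^++v_k',
\]
and let $V_k:=(v_k,v_k')$ and $Z_k:=(z_k,z_k')$ in $\R^{2n}$. By \eqref{eq:supp},
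\begin{equation}\label{eq:z}
\begin{aligned}
z_k&=-t\ \text{ on }W_k,&\qquad z_k&=v_k-t\ \text{ on }W_{k-1},\\
z_k'&=0\ \text{ outside }W_k,&\qquad z_k'&=v_k'\ \text{ outside }W_{k-1}.
\end{aligned}
\end{equation}
As $v_k$ vanishes outside $W_{k-1}$ and $v_k'$ vanishes on $W_{k-1}$, we obtain
\begin{equation}\label{eq:increment}
\lng V_1,Z_1\rng=\|V_1\|^2-\lng t,v_1\rng,\qquad \lng V_k,Z_k-Z_{k-1}\rng=\|V_k\|^2\quad(k\ge2).
\end{equation}

\begin{lemma}\label{lem:split}
Let $G\in\R^{T\times T}$ be symmetric, with nonpositive off-diagonal entries and nonnegative row sums. For sequences of vectors $f,g$ put $\B(f,g):=\sum_{k,l=1}^TG_{kl}\lng f_k,g_l\rng$. Then
\[
\B(Z,Z)\le\delta^2\B(V,V).
\]
\end{lemma}
\begin{proof}
By diagonal dominance $G$ is positive semidefinite, say $G=Y^\top Y$. Thus $\B(f,f)=\sum_j\|\sum_kY_{jk}f_k\|^2$, and therefore $\B(Ef,Ef)\le\delta^2\B(f,f)$. Apply this with $f_k=p_k-p_*$, for which $Ef_k=\sigma(y_k-y_*)-f_k$ by \eqref{eq:lin}. After division by $\sigma^2$ we get $J(p-p_*,y-y_*)\le0$, where
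\[
J(f,g):=\B(f,f)+\B(g,g)-\frac2\sigma\B(f,g)
\]
and fixed vectors are regarded as constant sequences. The form $J$ is a sum over the $n$ coordinates, and each summand is symmetric in its two arguments. Hence $J(\xi,\eta-t)\le0$.

Now write $(\xi,\eta-t)=(-\xi^-,\eta^+-t)+(\xi^+,-\eta^-)$. Expanding gives
\begin{align*}
J(\xi,\eta-t)={}&J(-\xi^-,\eta^+-t)+J(\xi^+,-\eta^-)\\
&-2\B(\xi^-,\xi^+)-2\B(\eta^+-t,\eta^-)-\frac2\sigma\B(\xi^-,\eta^-)-\frac2\sigma\B(\eta^+-t,\xi^+).
\end{align*}
If $f$ and $g$ are two different sequences among $\xi^\pm,\eta^\pm$, then $\lng f_k,g_k\rng=0$ by \eqref{eq:supp}, and $\lng f_k,g_l\rng\ge0$ for all $k,l$. So $\B(f,g)\le0$. Moreover $\B(t,g)\ge0$, because the row sums of $G$ are nonnegative. The second line of the display is therefore nonnegative. Finally, since $\sigma^2=1-\delta^2$,
\[
J(-\xi^-,\eta^+-t)=\B(z,z)-\delta^2\B(v,v),\qquad J(\xi^+,-\eta^-)=\B(z',z')-\delta^2\B(v',v').
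\]
The sum of these two quantities is thus at most $J(\xi,\eta-t)\le0$.
\end{proof}

The simplest choice of $G$ gives information on a single step.

\begin{lemma}\label{lem:one}
For $k\ge1$ let $s_k:=P_{W_{k-1}\setminus W_k}t$. Then
\[
\omega_k\le\frac{\delta^2}{1-\delta^2}\|s_k\|^2,\qquad \omega_k\le2\lng t,v_k\rng,\qquad \|v_k\|\le\frac{\sqrt{\omega_{k-1}}}{1-\delta}.
\]
\end{lemma}
\begin{proof}
Take $G=e_ke_k^\top$ in Lemma~\ref{lem:split}. Since $z_k'\ge v_k'\ge0$, we get $\|z_k\|\le\delta\|v_k\|$. By \eqref{eq:z},
\[
\omega_k+\|v_k-s_k\|^2\le\|z_k\|^2\le\delta^2\|v_k\|^2 .
\]
This implies $(1-\delta)\|v_k\|\le\|s_k\|\le\sqrt{\omega_{k-1}}$, which is the third inequality. It also implies $\omega_k\le2\lng s_k,v_k\rng-\sigma^2\|v_k\|^2-\|s_k\|^2$. The right-hand side is at most $(\sigma^{-2}-1)\|s_k\|^2$, and also at most $2\lng s_k,v_k\rng=2\lng t,v_k\rng$.
\end{proof}

The next lemma is the main estimate. The first term on its left-hand side gives the rate, and the second will be used to count iterations when $\rho$ is close to $1$. From now on $h_m:=h_m(\rho)$.

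\begin{lemma}\label{lem:multi}
For $T\ge1$ let $R_T:=\sum|h_{k-l}|\,\rho^{-k-l}\lng v_k,v_l\rng\ge0$, the sum being over $1\le k,l\le T$ with $k\ne l$. Then
\begin{equation}\label{eq:multi}
\rho^{-2T}\omega_T+2\delta\rho R_T\le\frac{2}{1-\delta}\,\omega_0 .
\end{equation}
As a consequence,
\begin{equation}\label{eq:decay}
\omega_l\le\frac2{1-\delta}\,\rho^{2(l-k)}\omega_k,\qquad 0\le k\le l .
\end{equation}
\end{lemma}
\begin{proof}
For a finitely supported sequence of vectors $(f_k)_{k\in\Z}$ put $\hat f(\theta):=\sum_k\rho^{-k}f_ke^{\ii k\theta}$ and
\[
\B(f,f):=\sum_{k,l}h_{k-l}\,\rho^{-k-l}\lng f_k,f_l\rng=\frac1{2\pi}\int_0^{2\pi}|1-\rho e^{\ii\theta}|\,\|\hat f(\theta)\|^2\,d\theta .
\]
By Lemma~\ref{lem:h}, the infinite matrix $(h_{k-l}\rho^{-k-l})$ has negative off-diagonal entries and zero row sums. So its section $1\le k,l\le T$ satisfies the hypotheses of Lemma~\ref{lem:split}. Within this proof we set $V_k=Z_k=0$ for $k\notin\{1,\ldots,T\}$. Then $\B(Z,Z)\le\delta^2\B(V,V)$.

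Let $U_k:=V_k$ for $k\ne T+1$, and $U_{T+1}:=(P_{W_T}t,0)$. The transform of the sequence $(Z_k-Z_{k-1})$ is $(1-\rho^{-1}e^{\ii\theta})\hat Z$, and $\rho\,|1-\rho^{-1}e^{\ii\theta}|=|1-\rho e^{\ii\theta}|$. Parseval's identity and the inequality $2\delta\|\hat U\|\|\hat Z\|\le\delta^2\|\hat U\|^2+\|\hat Z\|^2$ give
\begin{equation}\label{eq:cs}
2\delta\rho\sum_k\rho^{-2k}\lng U_k,Z_k-Z_{k-1}\rng\le\delta^2\B(U,U)+\B(Z,Z)\le\delta^2\big(\B(U,U)+\B(V,V)\big).
\end{equation}
Put $\Sigma:=\sum_{k=1}^T\rho^{-2k}\|V_k\|^2$. By \eqref{eq:increment}, and because $z_T=-t$ on $W_T$,
\[
\sum_k\rho^{-2k}\lng U_k,Z_k-Z_{k-1}\rng=\Sigma-\rho^{-2}\lng t,v_1\rng+\rho^{-2T-2}\omega_T .
\]
All the vectors $U_k$ and $V_k$ are nonnegative, and $h_m<0$ for $m\ne0$. Hence
\[
\B(V,V)\le h_0\Sigma-R_T,\qquad \B(U,U)\le h_0(\Sigma+\rho^{-2T-2}\omega_T)-R_T .
\]
Insert these three relations in \eqref{eq:cs}. Since $\delta^2h_0=\delta\rho$ by \eqref{eq:rho}, the terms containing $\Sigma$ cancel. Multiplying what remains by $\rho/\delta$, we find
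\[
\rho^{-2T}\omega_T+2\delta\rho R_T\le2\lng t,v_1\rng\le2\sqrt{\omega_0}\,\|v_1\| .
\]
Lemma~\ref{lem:one} now gives \eqref{eq:multi}. For $k<l$, inequality \eqref{eq:decay} follows by taking $x_k$ as the starting point, and for $k=l$ it is trivial.
\end{proof}

If $\omega_k$ decreases slowly, then \eqref{eq:multi} forces nearby vectors $v_k$ to be almost orthogonal on average. As they are nonnegative, this requires many coordinates. To make this precise, let
\[
K:=10e^4,\qquad \nu(a):=\frac1a\sum_{i:\ t_i^2\le Ka}t_i^2\qquad(a>0).
\]
Note that $1\le\nu(\omega_k)\le Kn$ whenever $\omega_k>0$.

\begin{lemma}\label{lem:slow}
There is an absolute constant $C_1$ with the following property. If $1/2\le\delta\le4/5$, $T\ge1$, $T|\log\rho|\le2$ and $\omega_{k+T}\ge\omega_k/2>0$, then $T\le C_1\nu(\omega_k)^2$.
\end{lemma}
\begin{proof}
We may assume $k=0$. Put $a:=\omega_0$ and $\nu:=\nu(a)$. By \eqref{eq:decay}, $\omega_l\le K\omega_j$ for $0\le j\le l\le T$. Thus $a/(2K)\le\omega_j\le Ka$ for $0\le j\le T$. Let $\bar t$ be obtained from $t$ by replacing the entries with $t_i^2>Ka$ by zero. Then $\|\bar t\|^2=\nu a$, and $\bar t=t$ on $W_0\cup\cdots\cup W_T$. Lemma~\ref{lem:one} gives
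\[
\lng\bar t,v_j\rng\ge\frac a{4K},\qquad\|v_j\|^2\le25Ka,\qquad1\le j\le T .
\]
Let $m:=\lceil16K^2(25K+1)\nu\rceil$. For any block of $m$ consecutive indices in $\{1,\ldots,T\}$, with sums taken over that block, the Cauchy--Schwarz inequality yields
\[
\sum_{j\ne l}\lng v_j,v_l\rng\ge\frac{\lng\bar t,\sum_jv_j\rng^2}{\|\bar t\|^2}-\sum_j\|v_j\|^2\ge\frac{m^2a}{16K^2\nu}-25Kma\ge ma .
\]
For $j\ne l$ in the block, Lemma~\ref{lem:h}(a) and $T|\log\rho|\le2$ give $|h_{j-l}|\rho^{-j-l}\ge e^{-6}/(\pi m^2)$. There are $\lfloor T/m\rfloor$ disjoint blocks, so $R_T\ge\lfloor T/m\rfloor\,a/(\pi e^6m)$. On the other hand, \eqref{eq:multi} and $2\delta\rho\ge1/2$ give $R_T\le20a$. Hence $T\le(20\pi e^6+1)m^2$. Since $\nu\ge1$, the number $m$ is at most an absolute constant times $\nu$.
\end{proof}

We can now prove the main result.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:main}]
For $k\ge1$, Lemma~\ref{lem:err} and \eqref{eq:decay} give
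\[
\|x_k-u\|\le\frac{\delta}{(1-\delta)\sigma}\sqrt{\frac2{1-\delta}}\;\rho^{k-1}\|x_0-u\| .
\]
Since $\delta<\rho$ and $\sigma\ge\sqrt{1-\delta}$, this proves \eqref{eq:rate}, the case $k=0$ being trivial.

Let $L$ be the number of indices $k\ge0$ with $\omega_k>0$. By Lemma~\ref{lem:err} these indices form an initial segment, and $x_k=u$ for all $k\ge L+1$. It suffices to bound $L$. The last assertion of the theorem then follows from Proposition~\ref{pr:basic}.

(i) Let $\varphi:=(\sqrt5-1)/2$, so that $\varphi^2=1-\varphi$. For $\delta\le\varphi$ we have $\delta^2/(1-\delta^2)\le\varphi$, and Lemma~\ref{lem:one} gives
\[
\omega_{k+1}\le\varphi\|s_{k+1}\|^2\le\varphi\,\omega_k .
\]
As $\omega_k$ takes finitely many values, $L$ is finite. We claim that $\sum_{l\ge k+2}\omega_l<\|s_{k+1}\|^2$ for $k<L$. If $k=L-1$, the sum is zero and $\|s_{k+1}\|^2=\omega_k>0$. If $k<L-1$, the sum has finitely many nonzero terms, so it is strictly less than
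\[
\frac{\varphi}{1-\varphi}\,\omega_{k+1}=\frac{\omega_{k+1}}{\varphi}\le\|s_{k+1}\|^2 .
\]
This proves the claim. Hence the sets $W_l$ with $l\ge k+2$ cannot cover $W_k\setminus W_{k+1}$. So, for each $k<L$, some index belongs to $W_k$ and to no later $W_l$. These $L$ indices are distinct, and thus $L\le n$.

(ii) and (iii). By (i) we may assume $1/2\le\delta\le\pi/4+c/n^2$. Let $T_0:=\lfloor C_1K^2n^2\rfloor+1$. By \eqref{eq:logrho}, we can choose the absolute constant $c$ so that $\delta\le4/5$ and $11T_0\log\rho\le2$. For $j\in\Z$ put
\[
I_j:=\{k:\ 2^j\le\omega_k<2^{j+1}\},\qquad \nu_j:=2^{-j}\sum_{i:\ t_i^2\le2^{j+1}K}t_i^2 .
\]
For $k\in I_j$ we have $1\le\nu(\omega_k)\le\nu_j$. Summing a geometric series for each $i$ gives
\begin{equation}\label{eq:sumnu}
\sum_{j\in\Z}\nu_j\le4Kn .
\end{equation}

Let $k<l$ belong to $I_j$, so that $\omega_l>\omega_k/2$. We claim that $(l-k)|\log\rho|\le2$. If $\rho\le1$, then \eqref{eq:decay} gives $1/2\le10\rho^{2(l-k)}$, and the claim follows from $\log20<4$. If $\rho>1$, then Lemma~\ref{lem:slow} and $\nu\le Kn$ show that $\omega_{m+T_0}\le\omega_m/2$ for every $m$. Together with \eqref{eq:decay}, this gives $\omega_l\le K2^{-\lfloor(l-k)/T_0\rfloor}\omega_k$. Since $K<2^{10}$, we must have $l-k<11T_0$, and the claim follows again.

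Lemma~\ref{lem:slow} therefore applies with $T=l-k$, and we obtain
\[
|I_j|\le1+\min\big\{C_1\nu_j^2,\ 2/|\log\rho|\big\},
\]
where $2/0=\infty$. Recall that $\nu_j\ge1$ if $I_j$ is nonempty. So $|I_j|\le(1+C_1)\nu_j^2$ for all $j$, and \eqref{eq:sumnu} gives $L\le(1+C_1)(4Kn)^2$. This proves (iii). If $\delta<\pi/4$, we bound the minimum by the geometric mean and get
\[
L\le\Big(1+\sqrt{2C_1/|\log\rho|}\Big)\,4Kn .
\]
By \eqref{eq:logrho}, this proves (ii).
\end{proof}

\begin{remark}
The factor in \eqref{eq:old} cannot be lowered for a single step: take $n=1$, $E=-\delta$, $q=1$ and let $x_0$ decrease to $0$. The gain in \eqref{eq:rate} comes from the fact that such steps cannot be sustained.
\end{remark}

\begin{remark}
The constant $C$ given by the proof is very large, but \eqref{eq:decay} also yields an explicit linear bound. Order the coordinates so that $t_1\le\cdots\le t_n$, and let $S_j:=t_1^2+\cdots+t_j^2$. If $S_{j-1}<\omega_k\le S_j$, then $W_k$ contains an index $i\ge j$, and so $2\omega_k>S_{j-1}+t_j^2=S_j$. Thus every positive $\omega_k$ lies in one of the $n$ intervals $[S_j/2,S_j]$, and \eqref{eq:decay} gives
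\[
N(n,\delta)\le1+n\left(1+\left\lfloor\frac{\log(4/(1-\delta))}{2\log(1/\rho)}\right\rfloor\right),\qquad\delta<\frac\pi4 .
\]
For example, $\rho(0.7)<0.83$, so that $N(n,0.7)\le7n+1$.
\end{remark}

The iteration bounds do not require $A^\top QA$ to be close to $I$. Only its condition number after diagonal scaling matters, and the scaling need not be known.

\begin{proposition}\label{pr:scale}
Let $\Lambda$ be a positive diagonal matrix, let $\kappa$ be the spectral condition number of $\Lambda A^\top QA\Lambda$, and let $\delta\in(0,1)$ satisfy $\delta\ge(\kappa-1)/(\kappa+1)$. Then the bounds (i)--(iii) of Theorem~\ref{th:main} hold for the number of iterations that \eqref{eq:newton} needs to solve Problem~\ref{pb:eq}. In particular, $n+1$ iterations suffice if $\kappa\le2+\sqrt5$, and $O(n)$ iterations suffice for each fixed $\kappa<(4+\pi)/(4-\pi)\approx8.32$.
\end{proposition}
\begin{proof}
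Let $M:=A^\top QA$. After multiplying $\Lambda$ by a positive number, we have $\|\Lambda M\Lambda-I\|\le\delta$. Let $\tilde u$ and $\tilde x_k$ be the solution and the iterates for the data $(Q,A\Lambda,b)$, with $\tilde x_0=x_0$. For every diagonal matrix $D$ with entries in $\{0,1\}$,
\[
I+(\Lambda M\Lambda-I)D=\Lambda\,(I+ED)\,\big(\Lambda D+\Lambda^{-1}(I-D)\big).
\]
Hence $I+ED$ is nonsingular and, by induction, $x_k$ and $\tilde x_k$ have the same signs. The vector $u:=\Lambda\tilde u^+-\Lambda^{-1}\tilde u^-$ solves \eqref{eq:main} and has the signs of $\tilde u$. For the scaled problem, the number $L$ bounded in the proof of Theorem~\ref{th:main} satisfies $D_L\tilde u=\tilde u^+$. Then $D_Lu=u^+$, and so $x_{L+1}=u$.
\end{proof}

\section{Worst-case results}\label{sec:worst}

In this section we test Theorem~\ref{th:main} against explicit instances. We first treat instances covered by its conclusions, and then instances just outside the range of part (iii).

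\begin{theorem}\label{th:lower}
Let $0<\delta<1$.
\begin{enumerate}[(a)]
\item For every $k\ge1$ there are an instance of Problem~\ref{pb:eq} in $\R^{2k+2}$ with $\|E\|\le\delta$ and a point $x_0\ne u$ such that
\[
\|x_k-u\|\ge\frac{\sqrt{1-\delta^2}}3\,\rho(\delta)^k\,\|x_0-u\| .
\]
\item $N(n,\delta)\ge n+1$.
\item $N(n,\pi/4)\ge c'n^{4/3}$ for an absolute constant $c'>0$.
\item $N(n,\delta)=\infty$ if $\delta\ge\pi/4+160/n^2$.
\end{enumerate}
\end{theorem}

The function $N$ is nondecreasing in $\delta$. It is also nondecreasing in $n$, since uncoupled coordinates can be appended to an instance. The following lemma allows us to work with nonsymmetric matrices. We keep the notation $\sigma=\sqrt{1-\delta^2}$ and put $\Psi(x):=(x,\ x^-/\sigma-\sigma x^+)$. The map $\Psi$ is $(\sqrt2/\sigma)$-Lipschitz.

\begin{lemma}\label{lem:sym}
Let $E\in\R^{m\times m}$ be any matrix with $\|E\|\le\delta$, let $q\in\R^m$, and let $u$ solve \eqref{eq:main}. There is an instance $(\tilde E,\tilde q)$ of Problem~\ref{pb:eq} in $\R^{2m}$, with $\|\tilde E\|\le\delta$ and solution $\Psi(u)$, which has the following property. If $\{x_k\}$ satisfies \eqref{eq:newton} and $x_0,\ldots,x_{T-1}$ have no zero component, then the Newton sequence $\{\tilde x_k\}$ of the new instance with $\tilde x_0=\Psi(x_0)$ has $x_k$ as the first half of $\tilde x_k$ for all $k\le T$.
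\end{lemma}
\begin{proof}
Let $H:=(I+E)/\sigma$, $B:=(H-I)(H+I)^{-1}$ and $\beta:=\sqrt{(1-\sigma)/(1+\sigma)}$. Expanding the squares shows that $\|Ea\|\le\delta\|a\|$ is equivalent to $\|Ha-a\|\le\beta\|Ha+a\|$. Hence $\|B\|\le\beta$. The symmetric matrix
\[
\tilde B:=\frac12\begin{pmatrix}B+B^\top&B-B^\top\\ B^\top-B&-B-B^\top\end{pmatrix}
\]
maps $(s,s)$ to $(Bs,-Bs)$ and $(s,-s)$ to $(B^\top s,B^\top s)$, so $\|\tilde B\|\le\beta$. Put
\[
\tilde H:=(I+\tilde B)(I-\tilde B)^{-1},\qquad \tilde E:=\sigma\tilde H-I .
\]
Then $\tilde E$ is symmetric, and $\|\tilde E\|\le\delta$ because $\sigma(1\pm\beta)/(1\mp\beta)=1\pm\delta$. Applying $I\mp\tilde B$ to $(s,s)$ with $s=(a+Ha)/2$ gives
\begin{equation}\label{eq:swap}
\tilde H(a,Ha)=(Ha,a),\qquad a\in\R^m .
\end{equation}
Let $\tilde u:=\Psi(u)$ and $\tilde q:=-\tilde u-\tilde E\tilde u^+$. In the notation \eqref{eq:py}, $\sigma\tilde u^+=(p_*,y_*)$ and $\tilde u^-=(y_*,p_*)$.

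Suppose that $\tilde D_{k-1}=\diag(D_{k-1},I-D_{k-1})$, as is the case for $k=1$. The vector $\tilde x:=(x_k,\ y_k/\sigma-p_k)$ satisfies
\[
\sigma\tilde D_{k-1}\tilde x=(p_k,y_k),\qquad -(I-\tilde D_{k-1})\tilde x=(y_k,p_k).
\]
By \eqref{eq:lin} and \eqref{eq:swap} with $a=p_k-p_*$, these two vectors satisfy \eqref{eq:lin} for the new instance. Hence $\tilde x_k=\tilde x$. Each component of $y_k/\sigma-p_k$ is a negative multiple of the corresponding component of $x_k$. So, if $k<T$, then $\tilde D_k=\diag(D_k,I-D_k)$, and the induction continues.
\end{proof}

We will use the following observation twice. If $q>0$, then $u=-q$. If $D_kED_k=-\alpha D_k$ with $\alpha<1$, then multiplying \eqref{eq:newton} by $D_k$ gives $(1-\alpha)D_kx_{k+1}=-D_kq$, and hence
\begin{equation}\label{eq:step}
x_{k+1}=-q+\frac{ED_kq}{1-\alpha}.
\end{equation}

\subsection{When the hypotheses of Theorem~\ref{th:main} hold}

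\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $f_m$ be the Fourier coefficients of $f(\theta):=\delta(e^{\ii\theta}-\rho)/|e^{\ii\theta}-\rho|$. They are real, and $|f_0|\le\delta$. The identity $(1-\rho e^{\ii\theta})f(\theta)=\delta e^{\ii\theta}|1-\rho e^{\ii\theta}|$ gives $f_{m+1}-\rho f_m=\delta h_m$. So the numbers $g_m:=\rho^{-m}f_m$ satisfy
\[
g_{m+1}-g_m=\frac\delta\rho\,\rho^{-m}h_m .
\]
By \eqref{eq:rho} and Lemma~\ref{lem:h}, this difference equals $1$ for $m=0$, while the other differences are negative and have sum $-1$. Hence $g_1=1+f_0>0$, and $g_m<1+f_0$ for all $m\ne1$. Choose $r<\rho$ so close to $\rho$ that $r^k\ge(2\sqrt2/3)\rho^k$ and
\[
r^{-1}f_1>1+f_0,\qquad r^{-m}f_m<1+f_0\quad(m\ne1,\ |m|\le k).
\]

Index the coordinates by $0,\ldots,k$. Let $E:=(f_{i-j})$, $q_i:=r^i$ and $x_0:=-q+2e_0$. The Toeplitz matrix $E$ has norm at most $\sup|f|=\delta$. If $x_j$ is positive only in coordinate $j$, then \eqref{eq:step} with $\alpha=-f_0$ gives
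\[
(x_{j+1})_i=r^i\left(\frac{r^{j-i}f_{i-j}}{1+f_0}-1\right).
\]
By induction, for $j\le k$ the vector $x_j$ is positive in coordinate $j$ and negative elsewhere. Thus $\|x_k-u\|\ge r^k$, while $\|x_0-u\|=2$. In the instance given by Lemma~\ref{lem:sym}, the $k$-th error is at least $r^k$, and the initial error is positive and at most $2\sqrt2/\sigma$. This proves (a).
\end{proof}

The example for (b) is the well-known one in which the active set advances by one node per iteration, as in discretized obstacle problems; see for instance \cite{PH}.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $E_{ij}=-\delta/3$ for $|i-j|\le1$ and $E_{ij}=0$ otherwise. Let $q=-e_1$ and $x_0=0$. Then $\|E\|\le\delta$ and $x_{k+1}=\sum_{m\ge0}(-ED_k)^me_1$. By induction, for $k\le n$ the vector $x_k$ is positive in its first $k$ coordinates and zero in the others. Therefore $x_n+Ex_n^++q=(x_n)_nEe_n\ne0$, so $x_n\ne u$. By Lemma~\ref{lem:err}, no earlier iterate equals $u$ either.
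\end{proof}

For (c) and (d) we show that the Newton method can simulate a threshold iteration on index sets, using $d$ Newton steps for each step of that iteration.

\begin{lemma}\label{lem:simulate}
Let $\ell\ge2$ be an integer, and put
\[
d:=2\ell,\qquad\chi:=\cos\frac{\pi}{\ell+1},\qquad\lambda:=\frac{2\delta}{\pi-2\delta}.
\]
Let $0<g\le1$ satisfy $g<\lambda\chi$ and $2\lambda<3g^d$, and put $\Gamma:=\lambda\chi g^{d-1}$. Let $S\in\R^{w\times w}$ be orthogonal, and let $\tau\in\R^w$ be a positive vector with $|S^{\pm1}P_X\tau|\le2\tau$ for every index set $X$. Suppose that $X_0,\ldots,X_R$ are nonempty index sets such that, for each $r<R$, the vector $\Gamma SP_{X_r}\tau-\tau$ is positive on $X_{r+1}$ and negative elsewhere. Then $N(2dw,\delta)>dR$.
\end{lemma}
\begin{proof}
Let $(\gamma_j)_{j=1}^\ell$ be the unit vector proportional to $(\sin\frac{\pi j}{\ell+1})_{j=1}^\ell$. The Fej\'er--Korovkin kernel
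\[
\Big|\sum_j\gamma_je^{\ii j\theta}\Big|^2=\sum_{|m|<\ell}\chi_me^{\ii m\theta}
\]
is nonnegative and has real coefficients with $\chi_0=1$, $\chi_1=\chi$ and $|\chi_m|\le1$. The function $\ii e^{\ii\theta/2}$ on $(0,2\pi)$ has modulus one and Fourier coefficients $2/(\pi(2m-1))$. Convolving the two functions, we find
\begin{equation}\label{eq:poly}
\Big|\frac2\pi\sum_{|m|<\ell}\frac{\chi_m}{2m-1}\,e^{\ii m\theta}\Big|\le1 .
\end{equation}

Regard $\R^{dw}$ as $d$ copies of $\R^w$, called layers $0,\ldots,d-1$. Define the orthogonal map $\mathcal S(a_0,\ldots,a_{d-1}):=(Sa_{d-1},a_0,\ldots,a_{d-2})$, and let
\[
\alpha:=\frac{2\delta}\pi,\qquad E:=\alpha\sum_{|m|<\ell}\frac{\chi_m}{2m-1}\,\mathcal S^m,\qquad q:=(\tau,g\tau,\ldots,g^{d-1}\tau).
\]
By \eqref{eq:poly} and the spectral theorem, $\|E\|\le\delta$. The diagonal blocks of $E$ equal $-\alpha I$, and $\lambda=\alpha/(1-\alpha)$.

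Suppose that the positive coordinates of $x_k$ form a set $X$ in layer $j$. By \eqref{eq:step},
\[
x_{k+1}=-q+\lambda\sum_{|m|<\ell}\frac{\chi_m}{2m-1}\,\mathcal S^mD_kq .
\]
The term with index $m$ lies in layer $j+m$ modulo $d$, and these layers are distinct. In its layer, $\mathcal S^mD_kq$ equals $g^jP_X\tau$ or $g^jS^{\pm1}P_X\tau$. The term with $m=0$ is nonpositive. For $m\ne0,1$ we have $|2m-1|\ge3$, so the contribution of the term is at most $2\lambda\tau/3<g^d\tau$. Hence $x_{k+1}$ is negative outside layer $j+1$ modulo $d$.

If $j<d-1$, then layer $j+1$ of $x_{k+1}$ equals $g^j(\lambda\chi P_X\tau-g\tau)$, which is positive on $X$ and negative elsewhere. If $j=d-1$, then layer $0$ equals $\Gamma SP_X\tau-\tau$.

Choose $x_0$ positive on $X_0$ in layer $0$ and negative elsewhere. By induction, for $0\le j<d$ and $rd+j\le dR$, the vector $x_{rd+j}$ is positive on $X_r$ in layer $j$ and negative elsewhere. None of these vectors equals $u=-q$, and Lemma~\ref{lem:sym} completes the proof.
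\end{proof}

At $\delta=\pi/4$ the factor $\Gamma$ is slightly less than $1$. We build a counter which compensates for this loss. A ring stores $\mu$ pairs of indices, a clock runs for $\mu+1$ rounds, and each restart of the clock consumes one pair.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:lower}(c)]
Let $\mu\ge2$ be an integer and $\varepsilon:=1/(100\mu^2)$. In Lemma~\ref{lem:simulate} take $\delta=\pi/4$, so that $\lambda=1$, and take $\ell=8000\mu^2$ and $g=\chi^2$. Then $g<\lambda\chi$ and
\[
1\ge\Gamma\ge g^d=\chi^{4\ell}\ge1-\frac{2\pi^2}\ell\ge1-\frac\varepsilon4>\frac23 .
\]

\emph{The matrix $S$.} Let $w=3\mu+1$. We identify indices with coordinate vectors. There are storage indices $\mathsf a_j,\mathsf b_j$ for $1\le j\le\mu$, and clock indices $\mathsf c_j$ for $0\le j\le\mu$. Let $\tau$ be $1$ at the storage indices, and $\frac12-\frac j{10\mu}\in[\frac25,\frac12]$ at $\mathsf c_j$. Define an orthogonal matrix $S_0$ by
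\[
\mathsf a_j\mapsto\mathsf a_{j+1},\qquad\mathsf b_j\mapsto\mathsf b_{j+1},\qquad\mathsf c_j\mapsto\mathsf c_{j+1}\qquad(j<\mu),
\]
\[
\mathsf a_\mu+\mathsf b_\mu\mapsto\mathsf a_1+\mathsf b_1,\qquad\mathsf a_\mu-\mathsf b_\mu\mapsto\sqrt2\,\mathsf c_0,\qquad\sqrt2\,\mathsf c_\mu\mapsto\mathsf a_1-\mathsf b_1 .
\]
Let $F$ be the skew-symmetric matrix whose entries in a storage row and a clock column all equal $\varepsilon$, except that the entry $(\mathsf b_\mu,\mathsf c_\mu)$ equals $-\varepsilon$. Its entries between two storage indices, or between two clock indices, are zero. Then $\|F\|_\infty\le2\mu\varepsilon=1/(50\mu)$, and so
\begin{equation}\label{eq:exp}
\|e^{\pm F}-I\|_\infty\le\frac1{40\mu},\qquad\|e^F-I-F\|_\infty\le\frac\varepsilon{25}.
\end{equation}
Put $S:=e^FS_0$, which is orthogonal. For every $X$, the entries of $|S_0^{\pm1}P_X\tau|$ are at most $1/\sqrt2$ at clock indices and at most $3/2$ at storage indices. Since $\|S_0^{\pm1}\|_\infty\le2$, we have $\|S^{\pm1}-S_0^{\pm1}\|_\infty\le1/(20\mu)$. Hence $|S^{\pm1}P_X\tau|\le2\tau$.

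\emph{One round.} Call $X$ admissible if it has one of the following two forms:
\begin{itemize}
\item $X$ consists of one index $\mathsf c_j$ with $j<\mu$ and some complete pairs $\{\mathsf a_i,\mathsf b_i\}$;
\item $X$ consists of $\mathsf c_\mu$, $\mathsf a_\mu$ and some complete pairs $\{\mathsf a_i,\mathsf b_i\}$ with $i<\mu$.
\end{itemize}
Let $\mathsf c$ be the next clock index, namely $\mathsf c_{j+1}$ in the first case and $\mathsf c_0$ in the second. Let $Y$ consist of the complete pairs of $X$, each moved forward by one place modulo $\mu$.

The vector $y:=S_0P_X\tau$ equals $1$ on $Y$. At $\mathsf c$ it equals $\frac12-\frac j{10\mu}$ in the first case and $1/\sqrt2$ in the second. It vanishes elsewhere, except that in the second case it equals $\frac12\pm\frac{\sqrt2}5$ at $\mathsf a_1$ and $\mathsf b_1$. Thus $\|y\|_\infty\le1$, and $y-\tau$ is at least $1/(10\mu)$ at $\mathsf c$ and at most $-1/5$ outside $Y\cup\{\mathsf c\}$. By \eqref{eq:exp},
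\[
\|\Gamma e^Fy-y\|_\infty\le\frac1{40\mu}+\frac\varepsilon4<\frac1{10\mu}.
\]
So $\Gamma SP_X\tau-\tau$ is positive at $\mathsf c$ and negative outside $Y\cup\{\mathsf c\}$.

For $i\in Y$, the entry $(e^Fy)_i$ differs from $1+F_{i\mathsf c}\,y_{\mathsf c}$ by at most $\varepsilon/25$, and $y_{\mathsf c}\ge2/5$. If $F_{i\mathsf c}=\varepsilon$, then
\[
\Gamma(e^Fy)_i\ge\Big(1-\frac\varepsilon4\Big)\Big(1+\frac{9\varepsilon}{25}\Big)>1 .
\]
If $F_{i\mathsf c}=-\varepsilon$, then $\Gamma(e^Fy)_i<1$. We conclude that $\Gamma SP_X\tau-\tau$ has no zero entry. It is positive exactly on $Y\cup\{\mathsf c\}$, with $\mathsf b_\mu$ removed when $\mathsf c=\mathsf c_\mu$. This new set is admissible, provided that $Y$ contains the pair at place $\mu$ when $\mathsf c=\mathsf c_\mu$.

\emph{The number of rounds.} Let $X_0$ consist of $\mathsf c_0$ and all $\mu$ pairs. The clock reaches $\mathsf c_\mu$ in the rounds $\mu+s(\mu+1)$, $s=0,1,\ldots$. The pair due at place $\mu$ in that round started at the place congruent to $-s$ modulo $\mu$. These pairs are distinct for $0\le s<\mu$, so each is still complete when it is needed. Hence the sets $X_r$ are admissible, and in particular nonempty, for all $r\le\mu^2$. Lemma~\ref{lem:simulate} gives
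\[
N\big(32000\mu^2(3\mu+1),\ \pi/4\big)>16000\mu^4 .
\]
Since $N$ is nondecreasing in $n$, this proves (c) for large $n$. For the remaining $n$ it follows from (b).
\end{proof}

\subsection{When the hypothesis of Theorem~\ref{th:main}(iii) fails}

Slightly above $\pi/4$, the construction of Lemma~\ref{lem:simulate} lets a single wrong sign circulate forever.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:lower}(d)]
Since $\delta<1$, the hypothesis forces $n\ge20$. Let $\ell:=\lfloor n/4\rfloor\ge5$, so that $\chi^2\ge3/4$, and let $\delta_0:=\pi/(2+2\chi^2)$. Then
\[
\delta_0-\frac\pi4=\frac\pi4\cdot\frac{1-\chi^2}{1+\chi^2}\le\frac{\pi^2}{(\ell+1)^2}\le\frac{160}{n^2},
\]
so $\delta_0\le\delta$. Apply Lemma~\ref{lem:simulate} with $\delta_0$ in place of $\delta$, and with $w=1$ and $S=\tau=g=1$. Here $\lambda=\chi^{-2}\le4/3$ and $\Gamma=\lambda\chi>1$. So its hypotheses hold for every $R$, with $X_r=\{1\}$ for all $r$. Hence $N(n,\delta)\ge N(4\ell,\delta_0)=\infty$.
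\end{proof}

\section{Conclusions}

Under the condition $\|A^\top QA-I\|\le\delta$, we determined the worst-case error of the semi-smooth Newton method after $k$ steps, over all dimensions, up to a factor that depends only on $\delta$. We also found that the worst-case number of iterations is $O(n)$ exactly when $\delta<\pi/4$, and is polynomially bounded exactly when $\delta\le\pi/4$. Under the original hypothesis of \cite{BFN}, and up to $\delta=(\sqrt5-1)/2$, it equals $n+1$.

Three questions are left open. The first is the order of $N(n,\pi/4)$, which we have only placed between $n^{4/3}$ and $n^2$. The second is whether the factor $(\pi/4-\delta)^{-1/2}$ in Theorem~\ref{th:main}(ii) can be lowered. The third is how far beyond $(\sqrt5-1)/2$ the equality $N(n,\delta)=n+1$ holds for all $n$.

\end{document}
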